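# Sharp On-Policy Error Transfer for Few-Step Flow-Map Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation of a flow map penalizes a velocity error and a source-consistency residual at states produced by the student. The error-transfer theorem of FlowMap-OPD (Li, Wan and Zhu, 2026) requires these quantities to be small along the teacher's trajectory, which training does not sample. We determine what they guarantee when they are small only at states that the student reaches in at most $k$ jumps. Assuming only first-derivative bounds on the network, we find the worst-case error of a jump of length $h$ up to a dimension-free factor depending on $k$, whenever $h$ is at most the inverse Lipschitz constant. As the residuals tend to zero, this error has order exactly $h^{2+2^{k-1}}$. Every additional training jump therefore doubles the number of orders gained over velocity matching alone. For jumps of any length, the remaining error decays at least as fast as $2^{-2^k}$. The same argument bounds the Wasserstein error of the sampler by the training losses without a coverage assumption.

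## 1. Introduction

A flow-map generator replaces the many small steps of an ODE solver by a few learned jumps [2, 3, 4]. FlowMap-OPD [1] distills such a generator on its own rollouts. At each visited state it matches the teacher's instantaneous velocity and penalizes the inconsistency between the student's map and the student's velocity. Its main theorem bounds the error of the deployed map by these two errors.

That theorem measures both errors along the *teacher's* trajectory, while training measures them at the *student's* states. The two sets of states are close if the student is accurate, but accuracy is the desired conclusion. Li, Wan and Zhu bridge the gap by assuming bounded density ratios, and they point out that random time grids do not establish this assumption. This leaves two questions: *how large can the map error be when the two errors are small only at visited states, and how does the answer depend on the number of jumps in a training rollout?*

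We answer both with one formula and a matching construction. A student can hide an error from rollouts of any fixed depth, but the size of that error falls doubly exponentially with the depth. Our contributions are:

- **A sharp on-policy transfer theorem** (Section 3). We bound the map error using visited states only, and prove that the bound is optimal in all parameters up to a factor depending on the depth.
- **Long jumps** (Section 3.1). We give a version for arbitrary Lipschitz constants, with constants independent of the depth.
- **Guarantees from the training losses** (Section 4). We replace the coverage assumption by a condition on the time sampler, which the random-grid sampler of [1] satisfies.

## 2. Background

We keep the notation of [1]. The student is $\theta$, the teacher is $T$, and time decreases from noise at $t=1$ to data at $t=0$.

**Flow maps and residuals.** The student map $\psi^\theta_{t\to r}:\mathbb R^d\to\mathbb R^d$ is $C^1$ in $(x,t,r)$ for $r\le t$, with $\psi^\theta_{t\to t}=\mathrm{Id}$. Its velocity is $v^\theta(x,t)=\partial_r\psi^\theta_{t\to r}(x)|_{r=t}$. The teacher map $\psi^T$ is the flow of a continuous field $v^T$. Put $e^\theta=v^\theta-v^T$ and

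$$
\begin{aligned}
c^{\rm src}(x,t,r)&=-\partial_t\psi^\theta_{t\to r}(x)-(J_x\psi^\theta_{t\to r}(x))\,v^\theta(x,t),\\
c^{\rm dst}(x,t,r)&=\partial_r\psi^\theta_{t\to r}(x)-v^\theta(\psi^\theta_{t\to r}(x),r).
\end{aligned}
$$

Training penalizes $e^\theta$ and $c^{\rm src}$. It does not penalize $c^{\rm dst}$.

**Standing assumptions.** The field $v^T$ is $L$-Lipschitz in the state, and $\|J_x\psi^\theta_{t\to r}-\mathrm I\|_{\rm op}\le M(t-r)$ everywhere, with $L,M>0$. For a MeanFlow student $\psi^\theta_{t\to r}(x)=x-(t-r)u_{t\to r}(x)$, the second condition says that $u$ is $M$-Lipschitz in the state.

**The teacher-trajectory bound.** Let $h=t-r$. Theorem 1 of [1] states that if $\|c^{\rm src}\|\le\epsilon_c$, $\|e^\theta\|\le\epsilon_v$ and the Jacobian bound hold along $q\mapsto\psi^T_{t\to q}(x)$, then

$$
\|\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)\|\le h\epsilon_c+(h+Mh^2/2)\epsilon_v. \tag{1}
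$$

Its extension to training losses assumes that the law of the teacher segments has bounded density with respect to the training law. This can fail for very accurate students. Take Gaussian noise and the example $v^T=0$, $\psi^\theta_{t\to r}(x)=x+(t-r)^2a$ from [1]. Before the first jump ends the teacher state is standard Gaussian, while training states at the same time are Gaussians shifted by positive multiples of $a$. The density ratio is unbounded for every $a\ne0$.

**Visited states.** Fix $x$ and $r<t$. Let $\mathcal V_k$ be the set of pairs

$$
\bigl(\psi^\theta_{t_{i-1}\to t_i}\circ\cdots\circ\psi^\theta_{t_0\to t_1}(x),\ t_i\bigr),\qquad 0\le i\le k,\quad t=t_0\ge\cdots\ge t_i\ge r .
$$

These are the states that random-grid rollouts of depth $k$ can query. Our hypothesis is that, for all $(y,q)\in\mathcal V_k$ and $p\in[r,q]$,

$$
\|e^\theta(y,q)\|\le\epsilon_v,\qquad \|c^{\rm src}(y,q,p)\|\le\epsilon_c,\qquad \|c^{\rm dst}(y,q,p)\|\le Q\,(q-p). \tag{2}
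$$

Here $Q>0$ is a regularity constant and need not be small. For MeanFlow,

$$
c^{\rm dst}(y,q,p)=u_{q\to p}(y)-u_{p\to p}(\psi^\theta_{q\to p}(y))-(q-p)\,\partial_pu_{q\to p}(y).
$$

So $Q=\sup\|\partial_qu\|+\sup\|\partial_pu\|+M\sup\|u\|$ works, with suprema over visited $y$ and all times. It is finite for every $C^1$ network, because $\mathcal V_k$ is compact.

## 3. Error Transfer from Visited States

With the convention $0^0=1$, define

$$
\mathcal E_k=h\epsilon_v+h\epsilon_c+h^2\max_{1\le l\le k}\,(M\epsilon_c)^{1-1/l}\Bigl(Q\,(Mh)^{2^{k-l}}\Bigr)^{1/l}. \tag{3}
$$

The positive constants $C_k$ and $c_k$ below depend only on $k$.

**Theorem 1 (On-policy error transfer).** *Let $k\ge1$, $Mh\le1$ and $Lh\le1$. If (2) holds, then*

$$
\|\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)\|\le C_k\,\mathcal E_k .
$$

**Theorem 2 (Matching lower bound).** *Let $k\ge1$, $Mh\le1$, $\epsilon_v\ge0$ and $0<\epsilon_c\le Qh$. In some finite dimension there are a constant teacher velocity, a MeanFlow student on $[r,t]$ with $C^1$ average velocity, and a point $x$, which satisfy the standing assumptions and (2), such that*

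$$
\|\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)\|\ge c_k\,\mathcal E_k .
$$

The proofs are in Appendices A and C. The range $\epsilon_c>Qh$ is uninformative, because the bound on $c^{\rm dst}$ alone gives error $O(h\epsilon_v+Qh^2)$ by Grönwall's inequality. Formula (3) has three regimes.

**Above a threshold, the linear bound holds on-policy.** If $\epsilon_c\ge Qh(Mh)^k$, the last term of (3) is at most $h\epsilon_c$. Then (1) holds up to a constant with both errors measured at visited states. The term $l=k$ shows that this threshold is exact.

**At zero residual, depth sets the order.** As $\epsilon_c,\epsilon_v\to0$, only the term $l=1$ survives:

$$
\mathcal E_k\to Qh^2(Mh)^{2^{k-1}}.
$$

Velocity matching alone gives order $h^2$. Consistency on rollouts of depth $1,2,3,4$ gives orders $h^3,h^4,h^6,h^{10}$. In each case the deployed map is still a single jump. Since $Q$ is arbitrary in Theorem 2, no on-policy bound involving only $\epsilon_c,\epsilon_v,M,L,h$ exists.

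**In between, fractional powers are necessary.** Let $k\ge3$ and $\epsilon_c=Qh(Mh)^{2^{k-1}}$. As $Mh\to0$, the term $l=2$ exceeds both $h\epsilon_c$ and the term $l=1$ by an unbounded factor. Adding the zero-residual error to (1) therefore does not give a valid bound, even up to a constant.

The doubling has a short explanation. Suppose consistency is known over time windows of length $\tau$ from every state that is one jump away. Chaining these windows feeds the map error back into itself through a second-order integral inequality with coefficient about $M/\tau$. This feedback stays bounded for a time about $\sqrt{\tau/M}$. One level of depth thus turns the scale $M\tau$ into its square root.

### 3.1 Long jumps

**Theorem 3 (Constants independent of depth).** *Assume (2), with no restriction on $Mh$ or $Lh$. There is $C$, depending only on $Mh$ and $Lh$, such that for every $\delta\in[2^{-2^k},1/2]$,*

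$$
\|\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)\|\le\frac{e^{Lh}-1}{L}\,\epsilon_v+C\bigl(\delta^{-1/2}h\epsilon_c+\delta\,Qh^2\bigr).
$$

*If in addition $c^{\rm src}$ is $\Lambda$-Lipschitz in the state and $2+\Lambda h\le2^{2^k}$, the expression in parentheses can be replaced by $\sqrt{2+\Lambda h}\;h\epsilon_c$.*

Depth $\log_2\log_2(1/\delta)$ thus reduces the zero-residual error to $O(\delta)$. The second statement concerns networks with bounded second derivatives. For these, a direct Grönwall argument amplifies $h\epsilon_c$ by a factor exponential in $\Lambda h$. Depth about $\log_2\log_2(\Lambda h)$ reduces that factor to a square root.

## 4. Training Losses without Coverage

A training query is formed by drawing $x_1\sim p_1$ and, independently, a depth $i\le k$ and times $1=t_0>\cdots>t_i>r\ge0$. The student then jumps through these times to $x_{t_i}$. The population losses are

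$$
\mathcal L_v=\mathbb E\|e^\theta(x_{t_i},t_i)\|^2,\qquad \mathcal L_c=\mathbb E\|c^{\rm src}(x_{t_i},t_i,r)\|^2 .
$$

For $\kappa>0$ and $0\le\sigma<1$, call the time sampler *$(\kappa,\sigma)$-spread* if:

1. the law of the query time dominates half of Lebesgue measure on $(0,1)$;
2. for each $1\le i\le k$, the law of $(t_1,\dots,t_i,r)$, restricted to the event that the depth is $i$, dominates $\kappa$ times Lebesgue measure on $\{1>t_1>\cdots>t_i>r>\sigma\}$.

These conditions do not involve the student or the teacher. The random-time sampler of [1] uses four sorted uniform times, a uniform source index, and a uniform destination with probability $1/2$. Its query time has density $4/5$ on $(0,1)$, and its density in condition 2 is at least $\frac1{10}\frac{4!}{(4-i)!}t_i^{3-i}$. It is therefore $(2\sigma^2/5,\sigma)$-spread with $k=4$, for every $\sigma\in(0,1)$. Drawing the query time, a depth in $\{1,\dots,k\}$, the earlier times and the destination uniformly, in that order, gives a $(1/k,0)$-spread sampler.

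Let $Q(x_1)$ be the smallest constant for which the third inequality of (2) holds on $\mathcal V_k$ and along the trajectory of $v^\theta$ from $x_1$. Put $\bar Q^2=\mathbb E\,Q(x_1)^2$.

**Theorem 4 (Population transfer).** *Let the time sampler be $(\kappa,\sigma)$-spread, and let $\hat x_0$ be the student's output on any grid with $N$ jumps. There is $C$, depending only on $M$ and $L$, such that for every $\delta\in[2^{-2^k},1/2]$,*

$$
\bigl(\mathbb E\|\hat x_0-\psi^T_{1\to0}(x_1)\|^2\bigr)^{1/2}\le C\sqrt{\mathcal L_v}+C(N+k)\Bigl(\delta^{-2}\sqrt{\mathcal L_c/\kappa}+(\delta+\sigma)\bar Q\Bigr).
$$

*The same bound holds for the $W_2$ distance between the two output laws.*

The proof is in Appendix B. A term that survives at zero loss is unavoidable in a dimension-free bound, even when the noise has full support.

**Proposition 5 (Gaussian noise).** *Let $k\ge1$, $0<M\le1$ and $Q,\varepsilon>0$. In some dimension, with $p_1=\mathcal N(0,\mathrm I)$ and $v^T=0$, there is a student satisfying the standing assumptions with $\bar Q\le Q$, $\mathcal L_v=0$, and $\mathcal L_c\le\varepsilon$ for every time sampler of depth at most $k$, whose one-jump output has $W_2$ error at least $c_kQM^{2^{k-1}}$.*

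## 5. Related Work

**Error bounds for flow maps.** The closest result is (1), together with its extensions in the appendix of [1]. Boffi, Albergo and Vanden-Eijnden bound the Wasserstein error by the Eulerian (source) loss under the interpolant marginals [4, 5]. Guarantees for consistency models likewise measure the residual under a noised data distribution [6, 7]. In those results the measuring distribution does not depend on the student, so rollout depth plays no role.

**Training on the student's states.** Supervising a learner at its own states is the principle behind DAgger [8]. A small Lagrangian (destination) residual on the student's curve controls the error by Grönwall's inequality [1, 4], and data-free distillation from the prior uses that identity [9]. Here the destination residual may be large. Fu et al. evaluate a MeanFlow residual at student-sampled states in combination with distribution matching [10]. Shen et al. [11] and Nath et al. [12] prove convergence of stop-gradient training in function space under a fixed distribution of full support. We know of no earlier bound whose order depends on rollout depth, and no earlier matching lower bound.

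**Techniques.** Telescoping local errors and integrating defects are classical tools of numerical analysis [13, 14]. Identity (4) below is the characteristic identity used in [1, 4]. Our lower bound satisfies a differential constraint by means of small, rapidly varying displacements, an idea that goes back to Nash [15]. The recursion over depth and the specific construction are, to our knowledge, new.

## 6. Conclusion

Source consistency on the student's own states controls the deployed map, and (3) gives the exact worst case up to a factor depending on the depth. **Limitations.** We assume a Lipschitz teacher, as the rollout bounds of [1] do. We also need the Jacobian bound away from the teacher trajectory. The lower bounds use specially designed students in high dimension. We do not claim optimality of $C_k$, $c_k$, or the powers of $\delta$ in Theorems 3 and 4. The results concern residual values on varying time grids, and do not address optimization, finite samples, or training on one fixed grid.

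## Appendix A. Rollout Depth and Error Bounds

This appendix derives a recursion over time scales and uses it to prove Theorems 1 and 3.

### A.1 Normalization and the consistency defect

All appendices use elapsed time on $[0,1]$. Put $X_{s,s'}=\psi^\theta_{t-hs\to t-hs'}$. This replaces $(M,L,\Lambda,\epsilon_c,\epsilon_v,Q)$ by $(Mh,Lh,\Lambda h,h\epsilon_c,h\epsilon_v,Qh^2)$, and we keep the old names for the new values. From now on $s\le t$ denote elapsed times.

Let $v$ be the velocity of $X$. The residuals are, up to sign,

$$
c(y,s,t)=-\partial_sX_{s,t}(y)-JX_{s,t}(y)\,v(y,s),\qquad \hat c(y,s,t)=\partial_tX_{s,t}(y)-v(X_{s,t}(y),t).
$$

The field $v$ is $M$-Lipschitz, being the limit of $(X_{s,t}-\mathrm{Id})/(t-s)$. Let $\phi_{s,t}$ be its flow, and set $m=2(e^M-1)$. For $s\le s'\le t$, define the defect

$$
D(y;s,s',t)=X_{s,t}(y)-X_{s',t}(\phi_{s,s'}(y))=\int_s^{s'}c(\phi_{s,q}(y),q,t)\,dq. \tag{4}
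$$

The second equality is the chain rule. For a given $(y,s)$, write $y_q=X_{s,q}(y)$ and

$$
E(q)=\|y_q-\phi_{s,q}(y)\|=\|D(y;s,q,q)\|.
$$

Fix a horizon $b\le1$, at which all time integrals are truncated. In this appendix we only need $b=1$. Nonnegative functions $A^t(y,s)$ and $B(y,s)$ *control scale $\tau$* if

$$
\|D(y;s,s',t)\|\le A^t(y,s)+(t-s)B(y,s)
$$

for all $y$ and all $s\le s'\le t\le b$ with $s'-s\le\tau$. We set $A^t(y,s)=0$ for $t<s$. All such functions below are Borel and locally bounded.

### A.2 One jump

Write $c^t(y,q)=\|c(y,q,t)\|$ for $q\le t$, and $c^t(y,q)=0$ otherwise.

**Lemma A.1.** *The map $y\mapsto D(y;s,s',t)$ is $m(t-s)$-Lipschitz. For every $\tau_1>0$, scale $\tau_1$ is controlled by*

$$
A_1^t(y,s)=\int_s^{s+\tau_1}c^t(y_q,q)\,dq,\qquad B_1(y,s)=m\int_s^{s+\tau_1}\|\hat c(y,s,q)\|\,dq .
$$

*Proof.* By $1+z\le e^z$ and convexity of the exponential,

$$
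M(t-s)+M(t-s')e^{M(s'-s)}+\bigl(e^{M(s'-s)}-1\bigr)\le2\bigl(e^{M(t-s)}-1\bigr)\le m(t-s). \tag{5}
$$

The three terms on the left are Lipschitz constants for the three terms of

$$
D=(X_{s,t}-\mathrm{Id})-(X_{s',t}-\mathrm{Id})\circ\phi_{s,s'}-(\phi_{s,s'}-\mathrm{Id}).
$$

This proves the first claim.

For the second, let $\hat c_q=\hat c(y,s,q)$, $\Delta=\int_s^{s'}\|\hat c_q\|dq$ and $\zeta_q=y_q-\phi_{s,q}(y)$. Since $\dot y_q=v(y_q,q)+\hat c_q$, Grönwall's inequality gives $\|\zeta_q\|\le e^{M(q-s)}\Delta$ on $[s,s']$. Also

$$
\tfrac d{dq}X_{q,t}(y_q)=-c(y_q,q,t)+JX_{q,t}(y_q)\,\hat c_q .
$$

Integrating this identity and rearranging gives

$$
\begin{aligned}
D-\int_s^{s'}c(y_q,q,t)\,dq={}&-\int_s^{s'}(JX_{q,t}(y_q)-\mathrm I)\,\hat c_q\,dq\\
&+\bigl[X_{s',t}(y_{s'})-X_{s',t}(\phi_{s,s'}(y))-\zeta_{s'}\bigr]+\Bigl[\zeta_{s'}-\int_s^{s'}\hat c_q\,dq\Bigr].
\end{aligned}
$$

The three terms have norms at most $M(t-s)\Delta$, $M(t-s')\|\zeta_{s'}\|$ and $\int_s^{s'}M\|\zeta_q\|dq$. By (5), their sum is at most $m(t-s)\Delta$. ∎

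### A.3 One additional jump

**Lemma A.2.** *Suppose $(A,B)$ controls scale $\tau$, and let $\tau'\ge\tau$. Define*

$$
(\mathsf Sf)(y,s)=f(y,s)+\frac1\tau\int_s^{s+\tau'}f(y_q,q)\,dq .
$$

*Then scale $\tau'$ is controlled by*

$$
A'^{\,t}=\mathsf SA^t,\qquad B'=\cosh\bigl(\tau'\sqrt{m/\tau}\bigr)\Bigl(\mathsf SB+\frac m\tau\int_s^{s+\tau'}A'^{\,t}\,dt\Bigr).
$$

*Proof.* Fix $(y,s)$ and $s'\le\min(s+\tau',t)$. For an offset $o\in(0,\tau)$, cut $[s,s']$ at the points $q_i=s+o+i\tau<s'$, $i\ge0$. By (4), $D(y;s,s',t)$ is the sum of the defects of the pieces. The first piece starts from $y$, and the others start from $\phi_{s,q_i}(y)$.

By Lemma A.1, replacing $\phi_{s,q_i}(y)$ by $y_{q_i}$ costs at most $m(t-q_i)E(q_i)$. Every piece has length at most $\tau$, so

$$
\|D\|\le A^t(y,s)+(t-s)B(y,s)+\sum_i\bigl[A^t(y_{q_i},q_i)+(t-s)B(y_{q_i},q_i)+m(t-q_i)E(q_i)\bigr].
$$

Averaging over $o$ turns the sum into $\frac1\tau\int_s^{s'}$. Hence

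$$
\|D(y;s,s',t)\|\le A'^{\,t}+(t-s)\,\mathsf SB+\frac m\tau\int_s^{s'}(t-q)E(q)\,dq. \tag{6}
$$

Let $Z(p)=\mathsf SB+\frac m\tau\int_s^pE(q)\,dq$ for $s\le p\le\min(s+\tau',b)$. Take $s'=t$ in (6), so that the left side is $E(t)$, and integrate over $t\in[s,p]$. By Fubini's theorem,

$$
Z(p)\le Z_0+\frac m\tau\int_s^p(p-q)Z(q)\,dq,\qquad Z_0=\mathsf SB+\frac m\tau\int_s^{s+\tau'}A'^{\,t}dt .
$$

Iterating this inequality gives $Z(p)\le Z_0\cosh((p-s)\sqrt{m/\tau})\le B'$. Finally, the right side of (6) is at most $A'^{\,t}+(t-s)Z(s')$. ∎

### A.4 The multiscale bound

Choose scales $0<\tau_1\le\cdots\le\tau_k=1$. Start from Lemma A.1 and apply Lemma A.2 with $(\tau,\tau')=(\tau_{j-1},\tau_j)$ for $j=2,\dots,k$. This defines operators $\mathsf S_j$ and pairs $(A_j,B_j)$. Put

$$
\bar A_j(y,s)=\int_s^{s+\tau_j}A_j^t(y,s)\,dt,\qquad \Gamma=\sum_{j=2}^k\tau_j\sqrt{\frac m{\tau_{j-1}}},\qquad P=\prod_{j=2}^k\Bigl(1+\frac{\tau_{j-1}}{\tau_j}\Bigr).
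$$

Unrolling the recursion gives $A_k^t=\mathsf S_k\cdots\mathsf S_2A_1^t$ and

$$
B_k\le e^\Gamma\Bigl(\mathsf S_k\cdots\mathsf S_2B_1+\sum_{j=2}^k\frac m{\tau_{j-1}}\,\mathsf S_k\cdots\mathsf S_{j+1}\bar A_j\Bigr). \tag{7}
$$

Each $\mathsf S_j$ adds at most one jump, and so does $A_1$. At the initial state $(x,0)$, these expressions therefore involve residuals on $\mathcal V_k$ only.

Under (2), $A_1^t\le\tau_1\epsilon_c$ and $B_1\le mQ\tau_1^2$ on $\mathcal V_{k-1}$. The positive operator $\mathsf S_j$ has total mass at most $(\tau_j/\tau_{j-1})(1+\tau_{j-1}/\tau_j)$. Consequently $E^*:=\sup_t\|X_{0,t}(x)-\phi_{0,t}(x)\|$ satisfies

$$
E^*\le P\Bigl[\epsilon_c+m\,e^\Gamma\Bigl(Q\tau_1+\epsilon_c\sum_{j=2}^k\frac{\tau_j}{\tau_{j-1}}\Bigr)\Bigr]. \tag{8}
$$

Let $\phi^T$ be the teacher flow. The velocity error $e^\theta$ is $(M+L)$-Lipschitz, and has norm at most $\epsilon_v$ at $(X_{0,q}(x),q)$. By Grönwall's inequality,

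$$
\|\phi_{0,1}(x)-\phi^T_{0,1}(x)\|\le\int_0^1e^{L(1-q)}\|e^\theta(\phi_{0,q}(x),q)\|\,dq\le\frac{e^L-1}L\bigl(\epsilon_v+(M+L)E^*\bigr). \tag{9}
$$

Both theorems now reduce to choosing the scales in (8).

### A.5 Proof of Theorem 1

If $\epsilon_c>Q$, take all $\tau_j=1$, which gives $E^*\le C_k\epsilon_c$. The case $\epsilon_c=0$ follows by letting $\epsilon_c\downarrow0$. So assume $0<\epsilon_c\le Q$, and define

$$
\Theta=\max_{1\le l\le k}(M\epsilon_c)^{1-1/l}\bigl(QM^{2^{k-l}}\bigr)^{1/l},\qquad \rho=\frac{M\epsilon_c}\Theta,\qquad \omega(z)=\frac{z(z+\rho)}{1+\rho}.
$$

The term $l=k$ gives $\rho\le(\epsilon_c/Q)^{1/k}\le1$. We claim that, with constants depending only on $k$,

$$
Q\,\omega^{\circ(k-1)}(M)\asymp\Theta. \tag{10}
$$

The function $\omega$ is within a factor 2 of $\bar\omega(z)=\max(z^2,\rho z)$, and $\bar\omega(\lambda z)\le\lambda^2\bar\omega(z)$ for $\lambda\ge1$. It therefore suffices to iterate $\bar\omega$. The iterates starting from $M\le1$ are nonincreasing, so all squarings come before all multiplications by $\rho$. By monotonicity, any other choice of these two operations gives a value that is no larger. Thus

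$$
Q\,\bar\omega^{\circ(k-1)}(M)=\max_{1\le l\le k}QM^{2^{k-l}}\rho^{l-1}=\Theta,
$$

where the last equality follows from the definitions of $\Theta$ and $\rho$. This proves (10).

Now set $\tau_j=\omega^{\circ(k-j)}(M)/M$. Then

$$
\max(M\tau_j,\rho/2)\le\frac{\tau_{j-1}}{\tau_j}=\frac{M\tau_j+\rho}{1+\rho}\le1 .
$$

Since $m\le4M$, we get $\Gamma\le2k$ and $P\le2^k$. Moreover $mQ\tau_1\le C_k\Theta$ by (10), and $m\epsilon_c\sum_j\tau_j/\tau_{j-1}\le8kM\epsilon_c/\rho=8k\Theta$. So (8) gives $E^*\le C_k(\epsilon_c+\Theta)$, and (9) completes the proof. ∎

### A.6 Proof of Theorem 3

After decreasing $k$ if necessary, we can write $\delta=\gamma^{2^{k-1}}$ with $\gamma\in[1/4,1/2]$. With $i=k-j$, take

$$
\tau_j=4^{-i}\gamma^{2^i-1}. \tag{11}
$$

Then $\tau_{j-1}/\tau_j=\gamma^{2^i}/4$ and $\tau_j^2/\tau_{j-1}\le4^{2-i}$. Summing geometric series gives

$$
\Gamma\le8\sqrt m,\qquad P\le e^{1/4},\qquad \tau_1\le4\delta,\qquad \sum_{j=2}^k\frac{\tau_j}{\tau_{j-1}}\le8\delta^{-1/2}.
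$$

The first statement follows from (8) and (9).

If $c$ is $\Lambda$-Lipschitz, then (4) gives $\|D\|\le A_1^t+\Lambda\int_s^{s'}E$ for $s'\le s+\tau_1$. Taking $s'=t$ and applying Grönwall's inequality bounds this integral by $e^{\Lambda\tau_1}\bar A_1$. Hence the pair $(A_1^t+\Lambda e^{\Lambda\tau_1}\bar A_1,\,0)$ also controls scale $\tau_1$.

Starting the recursion from this pair gives (8) with $Q=0$ and with $\epsilon_c$ multiplied by $1+\Lambda\tau_1e^{\Lambda\tau_1}$. Choose $\delta=1/(2+\Lambda)$, so that $\Lambda\tau_1\le4$. The second statement follows. ∎

## Appendix B. Population Training Losses

This appendix proves Theorem 4 by estimating the same recursion in $L^2$. Take the horizon $b=1-\sigma$ and the scales (11). In Step 1 only, $k$ denotes the reduced depth from A.6, so that $\delta\le2^{-2^{k-1}}$.

**Step 1: the recursion in $L^2$.** Let $(\mathsf Cf)(y,s)=\int_s^bf(y_q,q)\,dq$ and

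$$
\mathcal K(x)^2=\sum_{i=1}^k\int_0^b\mathsf C^i\bigl((c^t)^2\bigr)(x,0)\,dt .
$$

The $i$-th summand is the Lebesgue integral of the squared residual over all depth-$i$ jump times and destinations. The spread condition therefore gives $\mathbb E\,\mathcal K^2\le\mathcal L_c/\kappa$.

By Cauchy–Schwarz,

$$
(A_1^t)^2\le\tau_1\mathsf C\bigl((c^t)^2\bigr),\qquad (\mathsf S_jf)^2\le\frac{2\tau_j}{\tau_{j-1}^2}(1+\mathsf C)(f^2),\qquad \bar A_j^2\le\tau_j\int_0^b(A_j^t)^2dt .
$$

The binomial coefficients in $(1+\mathsf C)^{k-1}$ are at most $2^{k-1}$. At $(x,0)$ we therefore obtain

$$
\int_0^b(A_k^t)^2dt\le\Pi\,\mathcal K^2,\qquad(\mathsf S_k\cdots\mathsf S_{j+1}\bar A_j)^2\le\tau_j\,\Pi\,\mathcal K^2,\qquad \Pi=\frac{4^{k-1}}{\tau_1\cdots\tau_{k-1}} .
$$

From (11), $\Pi\le4^{k^2}\delta^{-2}$ and $\sqrt{\tau_j}/\tau_{j-1}\le2^k\delta^{-3/4}$. Since $\delta\le2^{-2^{k-1}}$, we have $k2^{k^2+k}\le C\delta^{-1/4}$ for an absolute constant $C$. Inserting these estimates in (7), and bounding the $B_1$ term as in (8), gives

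$$
\delta^{-1/2}\Bigl(\int_0^b(A_k^t)^2dt\Bigr)^{1/2}+B_k\le C\bigl(\delta^{-2}\mathcal K(x)+\delta Q(x)\bigr). \tag{12}
$$

**Step 2: all destinations.** Let $W(t)=\sup_{s\le t}\|X_{s,t}(\phi_{0,s}(x))-\phi_{0,t}(x)\|$. The vector inside the norm equals $D(x;0,t,t)-D(x;0,s,t)$. Hence $W(t)\le2(A_k^t+B_k)$ for $t\le b$.

The bound on $\hat c$ along the trajectory of $v$, together with Grönwall's inequality, gives

$$
W(t')\le e^M\bigl(W(t)+Q(x)(t'-t)\bigr)\qquad(t\le t'\le1).
$$

Let $t''=\min(t',b)$. If $t''\ge\delta$, average this inequality over $t\in[t''-\delta,t'']$ and use Cauchy–Schwarz and (12). Otherwise take $t=0$, where $W=0$. In both cases $t'-t\le\delta+\sigma$, so

$$
W^*:=\sup_{t\le1}W(t)\le C\bigl(\delta^{-2}\mathcal K(x)+(\delta+\sigma)Q(x)\bigr). \tag{13}
$$

**Step 3: rollouts and the teacher.** A jump of length $\tau$ is $(1+M\tau)$-Lipschitz. After $i$ jumps, the student is therefore within $ie^MW^*$ of the trajectory $\phi_{0,\cdot}(x)$. Applying this to the training query and using the first spread condition gives

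$$
\Bigl(\mathbb E\int_0^1\|e^\theta(\phi_{0,q}(x),q)\|^2dq\Bigr)^{1/2}\le\sqrt2\Bigl(\sqrt{\mathcal L_v}+(M+L)\,ke^M\bigl(\mathbb E(W^*)^2\bigr)^{1/2}\Bigr).
$$

Applying it to the deployed rollout gives $\|\hat x_0-\phi_{0,1}(x)\|\le Ne^MW^*$. These two bounds, (13), and the first inequality in (9) prove the mean-square bound. The shared noise is a coupling of the two outputs, which gives the $W_2$ bound. ∎

## Appendix C. Students That Attain the Bound

This appendix proves Theorem 2 and Proposition 5, in the normalization of A.1. It suffices to attain each of the three terms of $\mathcal E_k=\epsilon_v+\epsilon_c+\Theta$ separately.

The identity student and a constant teacher velocity give error $\epsilon_v$. With $v^T=0$, the scalar student $X_{s,t}(y)=y+\epsilon_c(t-s)^2/2$ satisfies (2), because $\epsilon_c\le Q$, and has error $\epsilon_c/2$.

To attain $\Theta$, we build a student whose jumps record their landing times in the state. The record switches off most of the residual near that time. We work on $[0,b]$, where $b\le1$ is chosen in C.4, with $v^T=0$ and with $\rho,\omega$ as in A.5. Throughout, $C$ and $c$ denote positive constants depending only on $k$. In particular, they do not depend on $\rho$ or $b$.

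### C.1 Recording a landing time

The function $\omega$ is an increasing bijection of $[0,\infty)$. It satisfies $z^2\le\omega(z)\le z$ and $\omega'\le2$ on $[0,1]$, and $1\le z\omega'/\omega\le2$ for $z>0$. Define

$$
\eta_0=\omega^{-1},\qquad \eta_1=\mathrm{id},\qquad \eta_{j+1}=\eta_j\circ\omega .
$$

For $0\le j\le k$ and $z>0$ we then have

$$
\tfrac12\le z\,\eta_j'(z)/\eta_j(z)\le2^k. \tag{14}
$$

For $\alpha\in(0,1]$, let $\ell_j=\ell_j(\alpha)$ solve $\ell_j\,\eta_j(\ell_j)=\alpha$. Then $\ell_0\le\ell_1\le\cdots\le\ell_k\le1$. The number $u=\alpha/\ell_0$ solves $u\,\omega(u)=\alpha$, so $\alpha/\ell_j\le u\le\alpha^{1/3}$.

The state space is, for now, the Hilbert space of square-summable sequences indexed by

$$
\nu=(\alpha,\xi),\qquad \alpha\in\{1,\tfrac12,\tfrac14,\dots\},\qquad \xi\in\ell_0(\alpha)\mathbb Z\cap[0,1].
$$

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For $0<a\le1$, put

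$$
\Phi_\nu(a,t)=\alpha\;\beta\bigl(\log_2(a/\alpha)\bigr)\,\beta\bigl((t-\xi)/\ell_0\bigr),\qquad\Phi(0,t)=0 .
$$

The following properties are used below.

- $\Phi\ge0$ has at most 16 nonzero entries. Each satisfies $a/4<\alpha<4a$ and $|t-\xi|<2\ell_0$.
- If $a>0$, some entry with $\alpha\ge a/2$ is *full*, meaning that $\Phi_\nu=\alpha$.
- $\Phi$ is $C$-Lipschitz in $a$.
- If $a\le\tau\,\omega(\tau)$, then $\|\partial_t\Phi\|\le C\tau$. Indeed, a nonzero entry has $u\,\omega(u)<4\tau\,\omega(\tau)\le2\tau\,\omega(2\tau)$, so $\alpha/\ell_0=u\le2\tau$.

### C.2 Switching off the residual

Let $y^*$ be the $(16k+1)$-th largest of the numbers $|y_\nu|$, and set $z_\nu(y)=(|y_\nu|-y^*)_+$. The vector $z(y)$ has at most $16k$ nonzero entries. Since $y^*$ is 1-Lipschitz in the sup norm,

$$
\|z(y)-z(y')\|_1\le64k\,\|y-y'\|.
$$

If $y\ge0$ has at most $16k$ nonzero entries, then $z(y)=y$.

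For $0\le j<k$, let $\lambda_j(p)=\min\{1,(kp-(k-1-j))_+\}$. Then $\lambda_j(0)=0$, and $\lambda_j(p)=1$ for $p\ge1$. If $j'<j$ and $\lambda_{j'}(p)>0$, then $\lambda_j(p)=1$.

Set $f_k(y,q)=q$. For $j=k-1,\dots,0$, define

$$
F_j=\omega(f_{j+1}),\qquad w_{j,\nu}=\lambda_j\Bigl(\frac{z_\nu}\alpha\Bigr)\,\beta\Bigl(\frac{q-\xi}{2^{j+1}\ell_j}\Bigr)\,\beta\Bigl(\frac{F_j}{K_j\ell_j}\Bigr),\qquad f_j=F_j\min_\nu(1-w_{j,\nu})^2 .
$$

The constants $K_j\ge1$ are fixed in Lemma C.2. Put $g_j=\eta_j(f_j)$ and $g=g_0$. Since $\eta_j(F_j)=g_{j+1}$, we have

$$
0\le g_0\le g_1\le\cdots\le g_k\le\eta_k(b).
$$

Moreover, $g_j=g_{j+1}$ wherever all $w_{j,\nu}$ vanish.

**Lemma C.1.**

1. *Each $f_j$ is nonincreasing in every entry of $z$.*
2. *Each $f_j(y,\cdot)$ is $L_j$-Lipschitz, where $L_k=1$, and $L_j\ge1$ depends only on $L_{j+1}$ and $K_j$.*
3. *$\int_0^b|g(y,q)-g(y',q)|\,dq\le C\|y-y'\|$, and $|g(y,q)-g(y',q)|\le C\|y-y'\|^{1/3}$ for every $q$.*

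*Proof.* For fixed $\nu$, consider $F(1-w_{j,\nu})^2$ as a function of $F=F_j$, $\lambda=\lambda_j(z_\nu/\alpha)$ and $q$. It is nondecreasing in $F$ and nonincreasing in $\lambda$, so (1) follows by downward induction.

Its partial derivatives in $F$ and $q$ are bounded in terms of $K_j$, because $w_{j,\nu}=0$ unless $F\le2K_j\ell_j$. The function $F_j$ is $2L_{j+1}$-Lipschitz in $q$, and minima preserve Lipschitz bounds. This proves (2).

For (3), put $\vartheta=1-w_{j,\nu}$, $G=g_{j+1}=\eta_j(F)$ and $\Psi=\eta_j(F\vartheta^2)$, so that $g_j=\min_\nu\Psi$. By (14), $\Psi\le G\vartheta$. At fixed $q$, wherever $\Psi>0$, (14) also gives

$$
|d\Psi|\le C\Psi\Bigl(\frac{|dG|}G+\frac{|d\vartheta|}\vartheta\Bigr),\qquad |d\vartheta|\le C\frac{|dG|}G+\mathbf 1\{F\le2K_j\ell_j,\ |q-\xi|\le2^{j+2}\ell_j\}\,|d\lambda| .
$$

On the indicated set, $G\le C\alpha/\ell_j$. Writing $\Delta$ for the difference between the values at $y$ and $y'$, we obtain

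$$
|\Delta g_j|\le C|\Delta g_{j+1}|+C\sum_\nu\frac\alpha{\ell_j}\min\Bigl(1,\frac{|\Delta z_\nu|}\alpha\Bigr)\mathbf 1\{|q-\xi|\le2^{j+2}\ell_j\}.
$$

Each summand has $q$-integral at most $C|\Delta z_\nu|$. Each is also at most $|\Delta z_\nu|^{1/3}$, and at most $32k$ of them are nonzero. Induction from $\Delta g_k=0$ gives both bounds. ∎

### C.3 The student

Let $H(p,p')=pp'/(p+p')$. This function lies between $\frac12\min(p,p')$ and $\min(p,p')$, and both partial derivatives lie in $[0,1]$. Put $\epsilon_0=\rho\,\eta_k(b)>0$ and

$$
a(y,s,t)=\int_s^tH\bigl(\omega(t-q),\ (t-q)g(y,q)+\epsilon_0\bigr)dq,\qquad X_{s,t}(y)=y+\Phi\bigl(a(y,s,t),t\bigr).
$$

We have $a\le(t-s)\,\omega(t-s)$ and $|\partial_ta|\le3(t-s)$. By Lemma C.1(3), $a$ is $C(t-s)$-Lipschitz in $y$. The properties of $\Phi$ now give, at every state,

$$
\mathrm{Lip}(X_{s,t}-\mathrm{Id})\le C(t-s),\qquad\|\partial_tX\|\le C(t-s),\qquad\|\partial_sX\|\le C\min\{t-s,\ g(y,s)+\epsilon_0\}. \tag{15}
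$$

In particular, the student velocity is zero. The source residual is therefore $-\partial_sX$, and the destination residual is $\partial_tX$.

**Lemma C.2.** *The constants $K_j$ can be chosen, depending only on $k$, so that $g(y,s)=0$ at every state reached from $(0,0)$ in at most $k$ jumps. Moreover, $\|X_{0,b}(0)\|\ge c\,b^2\eta_k(b)$.*

*Proof.* Let $(y^i,s_i)$, $0\le i\le k$, be a rollout. The vectors $y^i$ are nonnegative and increase entrywise, and $y^i$ has at most $16i$ nonzero entries. So $z(y^i)=y^i$. We prove by induction that

$$
f_{k-i}(y^i,s_i)=0\qquad\text{and}\qquad g(y^i,\cdot)=g_{k-i}(y^i,\cdot). \tag{16}
$$

This implies the first claim. It holds for $i=0$, since all $w_{j,\nu}$ vanish at $y=0$. For the step from $i-1$ to $i$, put $j=k-i$, $s=s_{i-1}$, $t=s_i$, $a=a(y^{i-1},s,t)$ and $p=f_{j+1}(y^{i-1},t)$.

*The record is large enough.* The function $f_{j+1}(y^{i-1},\cdot)$ is $L_{j+1}$-Lipschitz and vanishes at $s$. The times $q$ for which $\tau=t-q$ lies in $[p/(4L_{j+1}),\,p/(2L_{j+1})]$ therefore belong to $[s,t]$. At these times $g\ge\eta_{j+1}(p/2)$, by (16).

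Since $\epsilon_0\ge\rho g$, we have $\tau g+\epsilon_0\ge g\,\omega(\tau)/\tau$. The integrand defining $a$ is thus at least $\frac{\omega(\tau)}{2\tau}\min(\tau,g)$. Using (14) and $\eta_{j+1}(p)\le p$, we obtain

$$
a\ge c'\,\omega(p)\,\eta_{j+1}(p)=c'\,\omega(p)\,\eta_j(\omega(p)), \tag{17}
$$

where $c'\in(0,1]$ depends only on $k$ and $L_{j+1}$.

Let $\nu$ be any index with $\Phi_\nu(a,t)>0$. Then $a<4\ell_j\eta_j(\ell_j)$, so (17) gives $F_j(y^{i-1},t)=\omega(p)\le4\ell_j/c'$. Choose

$$
K_j=4/c'+2^{j+3}L_{j+1}.
$$

This is not circular, since the constants are fixed in the order $L_k,K_{k-1},L_{k-1},K_{k-2},\dots$. The function $F_j$ is $2L_{j+1}$-Lipschitz in $q$, and $|t-\xi|<2\ell_j$. Together with Lemma C.1(1), this yields

$$
F_j(y^{i'},q)\le K_j\ell_j\qquad\text{whenever }i'\ge i\text{ and }|q-\xi|\le2^{j+1}\ell_j. \tag{18}
$$

*The first part of (16).* If $a=0$, then $p=0$ by (17), and hence $f_j(y^i,t)=0$. If $a>0$, choose a full entry $\nu$. By (18), all three factors of $w_{j,\nu}(y^i,t)$ equal 1. So again $f_j(y^i,t)=0$.

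*The second part of (16).* Fix $q$. If $w_{j',\nu}(y^i,q)=0$ for all $j'<j$ and all $\nu$, then $g_0=g_j$ at $(y^i,q)$.

Otherwise, take $j'<j$ and $\nu$ with $w_{j',\nu}(y^i,q)>0$. Then $y^i_\nu>0$, so some jump $i_0\le i$ added a positive amount to entry $\nu$. Put $j_0=k-i_0\ge j>j'$. The nesting of the functions $\lambda_j$ gives $\lambda_{j_0}(y^i_\nu/\alpha)=1$. Also

$$
|q-\xi|<2^{j'+2}\ell_{j'}\le2^{j_0+1}\ell_{j_0}.
$$

By (18) for jump $i_0$, we get $w_{j_0,\nu}(y^i,q)=1$. Thus $g_{j_0}(y^i,q)=0$, which forces $g_0=g_j=0$ there. This completes the induction.

Finally, apply (17) to a first jump with $t=p=b$. It gives $\|X_{0,b}(0)\|\ge a/2\ge c\,\omega(b)\eta_k(b)\ge c\,b^2\eta_k(b)$. ∎

### C.4 Proof of Theorem 2

*Finite dimension and smoothness.* Fix $\iota>0$ and keep only the finitely many coordinates with $\alpha\ge\iota$. On this Euclidean space, replace $\Phi$ by its projection, and replace $g$ by its convolution in $y$ with a smooth probability density supported in the ball of radius $\iota$. Call the resulting student $\tilde X$.

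The projected $\Phi$ is smooth and vanishes for $a\le\iota/4$. Hence $\tilde X$ is $C^1$ and equals the identity when $t-s$ is small, so its average velocity is also $C^1$. Projection and convolution preserve (15), with the mollified $g$ in place of $g$.

By Lemma C.1(3), $\|\tilde X-X\|\le C\iota$ on the retained subspace. Rollouts of depth at most $k$ therefore move by at most $C\iota$. By Lemmas C.1(3) and C.2, the mollified $g$ is at most $C\iota^{1/3}$ at the new visited states.

For small $\iota$, we conclude that there is $C_*\ge1$, depending only on $k$, with the following properties:

- the bounds (15) hold for $\tilde X$ with constant $C_*$;
- $\|\partial_s\tilde X\|\le C_*\epsilon_0$ at all visited states;
- $\|\tilde X_{0,b}(0)\|\ge b^2\eta_k(b)/C_*$.

*Rescaling.* Take $b=M/C_*$ and $R=c_0Q/b^2$. On $[0,1]$, consider the student $R\,\tilde X_{bs,bt}(y/R)$, started at $x=0$. It satisfies the Jacobian bound with constant $M$. By (10) and (14), $Q\eta_k(b)\asymp\Theta$.

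Its destination residual is at most $c_0C_*Q(t-s)$ everywhere. At visited states, its source residual is at most

$$
RbC_*\epsilon_0=c_0C_*^2\,\frac{\rho\,Q\eta_k(b)}M\le Cc_0\,\frac{\rho\,\Theta}M=Cc_0\,\epsilon_c .
$$

So (2) holds for a small $c_0$ depending only on $k$. The error is at least $c_0Q\eta_k(b)/C_*\ge c_k\Theta$. ∎

### C.5 Proof of Proposition 5

Let $X$ be the student of C.4 on $\mathbb R^d$, with parameters $M/3$, $Q/2$, and $\epsilon_c\le Q/2$ so small that $2\epsilon_c^2<\varepsilon$. The term $l=1$ of $\Theta$ gives $\|X_{0,1}(0)\|\ge cQM^{2^{k-1}}$.

Replace each coordinate by a block in $\mathbb R^n$, read out by

$$
\chi(p)=\sqrt2\,n^{-3/4}\sum_{i=1}^n\sin(n^{1/4}p_i).
$$

We have $\|\nabla\chi\|\le\sqrt2$ and $\|\nabla^2\chi\|_{\rm op}\le\sqrt2\,n^{-1/4}$. For a standard Gaussian block, Chebyshev's inequality gives $\chi\to0$ and $\|\nabla\chi\|^2\to1$ in probability as $n\to\infty$.

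For $x=(x_\nu)\in(\mathbb R^n)^d$, put $y=(\chi(x_\nu))_\nu$ and define a jump by

$$
x_\nu\mapsto x_\nu+\bigl(X_{s,t}(y)-y\bigr)_\nu\,\nabla\chi(x_\nu).
$$

This student has zero velocity. Its residuals are at most $\sqrt2$ times those of $X$ at $y$, so $\bar Q\le Q$. Its Jacobian differs from the identity by at most $(2M/3+O(n^{-1/4}))(t-s)$, which is at most $M(t-s)$ for large $n$.

Each jump moves each block by a bounded amount. Along a rollout of depth at most $k$, the gradient $\nabla\chi$ therefore changes by $O(n^{-1/4})$. By Taylor's theorem, each readout updates as

$$
y_\nu\mapsto y_\nu+\bigl(X_{s,t}(y)-y\bigr)_\nu\|\nabla\chi(x_\nu)\|^2+O(n^{-1/4}).
$$

So the readouts converge in probability to the rollout of $X$ from $0$, uniformly over the jump times. The source residual of $X$ is continuous, and it is bounded by (15). Hence $\limsup_n\mathcal L_c\le2\epsilon_c^2<\varepsilon$, uniformly over time samplers.

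Finally, the readout is $\sqrt2$-Lipschitz. It converges in probability to $0$ under the teacher's output law, and to $X_{0,1}(0)$ under the student's one-jump output law. Therefore $\liminf_nW_2\ge\|X_{0,1}(0)\|/\sqrt2$, and any sufficiently large $n$ proves the proposition. ∎
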